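# How Much Can Symmetries Add to the Copy Lemma?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs that use the copy lemma to prove lower bounds on the information ratio in secret sharing. Gürpınar strengthened such programs by adding the symmetries of the access structure as constraints, which raised their values by less than 2%. We ask how large this gain can be, and we show that it is unbounded. Without symmetries, $k$ applications of the copy lemma exceed the Shannon bound by at most a factor that depends only on $k$; for $k=1$ the factor is at most 2. With symmetries, one application, in which a large tuple of shares is copied, proves arbitrarily large bounds for suitable matroid ports, whose Shannon bound is 1. The copy has to be taken over an unauthorized set: one application over an authorized set gives at most five times the Shannon bound, for every symmetry group.

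## I. Introduction

Lower bounds on the size of shares in secret sharing are often found by linear programming. The basic program consists of the Shannon-type inequalities, and its value is denoted by $\kappa$. The copy lemma gives stronger programs $P$. Gürpınar [G22] added the symmetries of the access structure to them and showed that
$$val(P)\le val(P+sym)\le val(P'),$$
where $P'$ contains all symmetric images of the copy steps of $P$. On his seven matroid ports, the quotient $val(P+sym)/val(P)$ stays below $1.016$.

In this paper we ask whether this quotient is bounded in general. It is not, even for a single copy step. Moreover, on suitable matroid ports, one step with symmetries beats all programs with a given number of steps and no symmetries, by as large a factor as we wish. Table I lists the results.

| copy steps | without symmetries | with symmetries |
|---|---|---|
| one, over an authorized set | $\le 2\kappa$ (Theorem 1) | $\le 5\kappa$ (Theorem 2) |
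| one, over any set | $\le 2\kappa$ (Theorem 1) | unbounded, even for $\kappa=1$ (Theorem 3) |
| $k$, arbitrarily nested | $\le 3^{k2^k}\kappa$ (Theorem 1) | unbounded, even for $\kappa=1$ (Theorem 3) |

*Table I. Values of the linear programs. A step may copy a tuple of any size.*

Section II contains the definitions and the earlier work. Section III proves the upper bounds. Section IV builds the tools for the main result, which is proved in Section V. No proof relies on a computer.

## II. Polymatroids and Linear Programs

### A. Polymatroids

A *polymatroid* is a monotone submodular set function $f$ with $f(\varnothing)=0$, that is, a vector satisfying all Shannon-type inequalities. We write $AB$ for $A\cup B$ and put
$$f(A|C)=f(AC)-f(C),\qquad I_f(A:B|C)=f(A|C)-f(A|BC).$$
Submodularity is equivalent to the elemental inequalities $f(Sx)+f(Sy)\ge f(S)+f(Sxy)$ for distinct $x,y\notin S$. If $f_1,f_2$ are submodular and $f_2-f_1$ is non-increasing, then
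$$f_1(Sx)+f_2(Sy)\ge f_1(S)+f_2(Sxy). \tag{1}$$
In particular $\min(f_1,f_2)$ is submodular, as noted in [L83].

### B. Secret Sharing and Matroids

An *access structure* $\Gamma$ is an upward closed family of *authorized* subsets of a set $V$ of participants, with $V\in\Gamma$ and $\varnothing\notin\Gamma$. Let $E=V\cup\{s\}$, where $s$ stands for the secret. A polymatroid $h$ on $E$ *fits* $\Gamma$ if $h(s|A)=0$ for authorized $A$ and $h(s|A)=1$ for all other $A\subseteq V$. Its *cost* is $\max_{v\in V}h(v)$.

The least cost of a fitting polymatroid is the *Shannon bound* $\kappa=\kappa(\Gamma)\ge1$. It is a lower bound on the information ratio.

The *port* of a matroid on $E$ consists of the subsets of $V$ whose closure contains $s$. The rank function fits the port, so $\kappa=1$. See [MFP10] for ports and [O92] for matroids.

### C. The Copy Lemma and Symmetries

Put $E_0=E$. The $j$-th *copy step* chooses a *base* $X_j\subseteq E_{j-1}$ and a set $Z_j\subseteq E_{j-1}\setminus X_j$. It adds a new element $z'$ for each $z\in Z_j$, which gives $E_j=E_{j-1}Z_j'$, and it imposes
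$$f(TA')=f(TA)\quad(T\subseteq X_j,\ A\subseteq Z_j),\qquad I_f(Z_j':E_{j-1}\setminus X_j\,|\,X_j)=0. \tag{2}$$

A *program* $P$ with $k$ steps minimizes the cost over all polymatroids on $E_k$ that satisfy (2) and whose restriction to $E$ fits $\Gamma$. The program $P+sym$ also requires $f(\sigma S)=f(S)$ for all $S\subseteq E$ and all automorphisms $\sigma$ of $\Gamma$. Both values are lower bounds on the information ratio [G22, Proposition 1 and Theorem 1].

The variants in [G22] copy merged variables or require independence from fewer variables. They impose only a part of the constraints (2), so our upper bounds cover them.

In upper bounds we may assume that every step copies all of $E_{j-1}\setminus X_j$, since a solution of the larger program restricts to one of the original. Let $\iota_j:E_{j-1}\to E_j$ fix $X_j$ and send every other $z$ to $z'$. Then (2) becomes
$$f(\iota_jS)=f(S)\quad(S\subseteq E_{j-1}),\qquad f(E_j)=2f(E_{j-1})-f(X_j). \tag{3}$$

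### D. Earlier Work

The copy lemma comes from [ZY98] and [DFZ06]. Its polymatroid form is the self-adhesivity of Matúš [M07], and [Cs25] is a recent survey. Non-Shannon-type inequalities were used to bound the information ratio of a matroid port away from 1 in [BLP08]. The programs above were developed in [FKMP20], [GR19], [G22] and [G24]. The largest value obtained in [G22] is $52/45$.

The known limits of such methods are stated in terms of the number $n$ of participants. Csirmaz [Cs97] proved that $\kappa=O(n)$, and Williamson [W26] showed that this order is attained. Inequalities in four or five variables give at most linear bounds [BO11], and inequalities in a bounded number of variables give at most polynomial bounds [MPY16]. Theorems 1 and 2 instead compare a program with the Shannon bound of the same access structure, and they do not limit the number of copied variables.

## III. Programs That Stay Close to the Shannon Bound

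### A. Without Symmetries

**Theorem 1.** *Every program $P$ with $k$ copy steps satisfies $val(P)\le 3^{k2^k}\kappa$. If $k=1$, then $val(P)\le2\kappa$.*

*Proof.* Let $h$ fit $\Gamma$ with cost $\kappa$. Put $h_0=h(\cdot|s)$ and $\chi=h-h_0$. The function $\chi$ is monotone with values in $\{0,1\}$. Let $\pi:E_k\to E$ send each element to its original.

At stage $0$, the only *lift* of a set $A\subseteq E$ is $A$. Its lifts at stage $j$ are the sets $B$ and $\iota_jB$, where $B$ is a lift at stage $j-1$. The map $\pi$ is injective on each lift, and a subset of a lift is a lift of its image. For a lift $B$, define the polymatroid $[B](S)=h_0(\pi(S\cap B))$.

*The secret.* We partition the lifts of $E$ into classes, starting from $\{E\}$. For a class $\mathcal C$, put $\chi_{\mathcal C}(S)=\max_{B\in\mathcal C}\chi(\pi(S\cap B))$. If $\chi_{\mathcal C}(X_j)=1$, step $j$ replaces $\mathcal C$ by the single class $\mathcal C\cup\iota_j\mathcal C$. Otherwise it replaces $\mathcal C$ by the two classes $\mathcal C$ and $\iota_j\mathcal C$.

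Let $\eta_j$ be the sum of the $\chi_{\mathcal C}$ at stage $j$. For $S\subseteq E_{j-1}$ we have $\chi_{\iota_j\mathcal C}(S)=\chi_{\mathcal C}(\iota_jS)=\chi_{\mathcal C}(S\cap X_j)$. Hence $\eta_j(S)=\eta_j(\iota_jS)=\eta_{j-1}(S)$. Counting classes gives $\eta_j(E_j)=2\eta_{j-1}(E_{j-1})-\eta_{j-1}(X_j)$. So $\eta_k$ extends $\chi$ and satisfies (3) for all $j$.

We claim that $\eta_k+\sum_B[B]$, with the sum over the lifts of $E$, is a polymatroid. It is clearly monotone. An elemental inequality fails for $\chi_{\mathcal C}$ only when $\chi_{\mathcal C}(Sx)=\chi_{\mathcal C}(Sy)=0$ and $\chi_{\mathcal C}(Sxy)=1$, and then it fails by $1$. In that case it also fails by $1$ for $\chi(\pi(\cdot\cap B))$, for some $B\in\mathcal C$. Since $h$ is submodular, $I_{[B]}(x:y|S)\ge1$, which makes up for the failure.

*The shares.* For $A\subseteq E$, form a signed sum $\Lambda_A$ as follows. Start with $[A]$. At step $j$, replace each term $[B]$ with $B\not\subseteq X_j$ by
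$$[B]+[\iota_jB]-[B\cap X_j].$$
This expression agrees with $[B]$ on the subsets of $E_{j-1}$ and satisfies (3) for step $j$. The unchanged terms satisfy (3) as well. Thus $\Lambda_A$ extends $[A]$ and satisfies (3) for all $j$. It has at most $3^k$ terms, and every lift of $A$ occurs with a plus sign.

Let $\mathcal F$ consist of the sets $\pi(B\cap X_j)$, where $1\le j\le k$ and $B$ is a lift of $E$ at stage $j-1$. Then $|\mathcal F|<2^k$. For a negative term $-[B]$ of $\Lambda_A$, the set $\pi B$ is a proper subset of $A$, obtained by intersecting $A$ with members of $\mathcal F$. We can therefore define recursively
$$\Theta_A=\Lambda_A+\sum_{\text{negative terms }-[B]\text{ of }\Lambda_A}\Theta_{\pi B}.$$
By induction, $\Theta_A$ is a non-negative combination of functions $[B]$ in which every lift of $A$ has coefficient at least $1$. The recursion tree has depth less than $2^k$, so it has at most $3^{k2^k}$ nodes. For $k=1$ it has at most two nodes, $E$ and $X_1$.

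Now $\eta_k+\Theta_E$ is a polymatroid that satisfies (3). On $E$ it equals $h$ plus one function $[A]$ for each node other than the root. These functions do not depend on $s$, and each is at most $\kappa$ on singletons. So the sum fits $\Gamma$ and has the required cost. ∎

### B. With Symmetries, Over an Authorized Set

For $k=1$, the solution above adds $h_0(S\cap X_1)$ to $h$, which breaks the symmetry. If the base is authorized, a uniform matroid can be added instead.

**Theorem 2.** *Let $P$ have one copy step, with a base $X$ such that $X\cap V$ is authorized. Then $val(P+sym)\le5\kappa$.*

*Proof.* By averaging, there is a symmetric polymatroid of cost $\kappa$ that fits $\Gamma$. Divide it by $\kappa$ to get $h$, which is at most $1$ on singletons. Put
$$f(S)=h(S)+4\min(|S\cap V|,|X\cap V|).$$
Then $\kappa f$ is symmetric, fits $\Gamma$ and has cost at most $5\kappa$. It remains to extend $f$ so that (3) holds. We may assume $s\in X$. Otherwise we use the base $Xs$ and let $s'$ duplicate $s$, which is allowed because $f(s|X)=0$.

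Write a subset of $E_1$ as $TAB'$, with $T\subseteq X$ and $A,B\subseteq E\setminus X$. Put $v=|(X\cap V)\setminus T|$. Let $\bar A=\{s\}$ if $A\ne\varnothing$ and $\bar A=\varnothing$ otherwise, and define $\bar B$ likewise. Consider the submodular functions
$$\begin{aligned}
g_0&=h(TAB)+4|A|+4|B|, & g_1&=h(TA\bar B)+4v+3|B|,\\
g_3&=h(XA)+h(XB)-h(X)+4v, & g_2&=h(T\bar AB)+4v+3|A|,
\end{aligned}$$
and put $g=4|T\cap V|+\min_i g_i$. This is a minimum of monotone functions, so it is monotone.

If $B=\varnothing$, then $g_2,g_3\ge g_1$, and hence $g=f(TA)$. The case $A=\varnothing$ is symmetric. On the whole set $E_1$ the minimum is $g_3$, which gives $g(E_1)=2f(E)-f(X)$. So $g$ extends $f$ and satisfies (3).

It remains to prove submodularity. The differences
$$\begin{aligned}
g_1-g_0&=h(TA\bar B)-h(TAB)+4v-4|A|-|B|,\\
g_3-g_1&=h(X|TA\bar B)+h(B|X)-3|B|
\end{aligned}$$
are non-increasing. The only delicate case is adding $s$ in the first line. There the two $h$-terms cancel if $B=\varnothing$, and the first of them does not change if $B\neq\varnothing$. The same holds with $g_2$ in place of $g_1$.

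By (1), the elemental inequality for $g$ at $Sx,Sy$ therefore holds, unless $g_1<g_0,g_3$ at one of these two sets and $g_2<g_0,g_3$ at the other. We show that this cannot happen.

Since $X\cap V$ is authorized, $h(X|T)\le v$. So $g_1<g_3$ gives $v\ge2|B|+1$, and $g_1<g_0$ gives $4v<4|A|+2|B|$. Together these imply $|A|-|B|\ge2$. At the other set, similarly, $|A|-|B|\le-2$. But the values of $|A|-|B|$ at $Sx$ and $Sy$ differ by at most $2$. ∎

## IV. Tools for an Unauthorized Base

Our base will be a union of many disjoint parts. For a single part, the conditional independence in (2) says little, because it is conditioned on all the other parts too. If the base is unauthorized, however, one consequence is unaffected by the other parts: the copy does not help the base to learn the secret.

We first find a matroid for which this consequence is enough. We then build a larger matroid in which every polymatroid of bounded cost nearly satisfies, somewhere, the independence relations of the first.

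### A. An Inequality and a Matroid

Given sets $a,b,c,d_1,\dots,d_N$, write $d_{<k}=d_1\cdots d_{k-1}$ and
$$\Sigma(f)=\sum_{k=1}^N\big[I_f(c:d_k|a)+I_f(c:d_k|b)+I_f(a:b|cd_k)+I_f(d_k:d_{<k})+I_f(d_k:d_{<k}|abc)\big].$$
The next lemma is a variant of the computation in [ZY98] that assumes no conditional independence.

**Lemma 1.** *If $f$ is a polymatroid and $I_f(a:b|c')=I_f(a:b|c)$, then*
$$\sum_{k=1}^N I_f(c:d_k|abc')\le2f(c')+\Sigma(f).$$

*Proof.* We omit the subscript $f$. For all $x$ and $d$,
$$I(a:b)-I(a:b|x)-I(a:b|d)+I(a:b|xd)=I(x:d)-I(x:d|a)-I(x:d|b)+I(x:d|ab).$$
Subtract this identity for $x=c'$ from the one for $x=c$, and drop the terms of favorable sign:
$$I(c:d|ab)-I(c':d|ab)\le I(c':d)+I(c:d|a)+I(c:d|b)+I(a:b|cd).$$
By the chain rule, the left side equals $I(c:d|abc')-I(c':d|abc)$. Now sum over $d=d_1,\dots,d_N$. For $C=\varnothing$ and for $C=abc$ we have
$$I(c':d_k|C)\le I(d_k:d_{<k}|C)+I(c':d_k|Cd_{<k}),$$
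and the last terms add up to at most $f(c')$. ∎

**Lemma 2.** *For every $N\ge1$ there is a matroid $\mathcal M_N$ of rank $2N+2$ on $4N+4$ elements, without loops or coloops, whose ground set is partitioned into $a,b,c,d_1,\dots,d_N$ so that $|c|=|d_k|=2$, the set $ab$ is a hyperplane, and the rank function $r$ satisfies $\Sigma(r)=0$.*

*Proof.* Take a real vector space with basis $\mathbf a_0,\dots,\mathbf a_N,\mathbf b_0,\dots,\mathbf b_N$. Let $a$ be a generic basis of the span of the $\mathbf a_k$, and $b$ a generic basis of the span of the $\mathbf b_k$. Put $d_k=\{\mathbf a_k+\mathbf b_k,\mathbf a_k-\mathbf b_k\}$ and $c=d_0$. In this linear matroid every term of $\Sigma$ is zero, and no term involves the rank of $ab$.

Now lower the rank of the single set $ab$ by one. This can only harm the elemental inequalities with $Sx=ab$. They still hold, because $Sy$ is a basis by genericity. So we obtain a matroid in which $ab$ is a hyperplane. It has no loops. It has no coloops, since $cd_1\cdots d_N$ and all sets $aby$ with $y\notin ab$ are spanning. ∎

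For $N=1$ this is the usual construction of the Vámos matroid.

### B. Rank Functions on Grids

For $y\in\mathbb Z^m$, let $|y|=\sum_iy_i$ be the signed sum and $y^+$ the positive part. We write $e_i$ for the unit vectors, $\mathbf 1_I$ for the indicator of $I\subseteq[m]$, $\mathbf 1=\mathbf 1_{[m]}$, and $\partial_i\rho(y)=\rho(y+e_i)-\rho(y)$.

An integer function $\rho$ on a box in $\mathbb Z^m$ is a *rank function* if each $\partial_i\rho$ takes values in $\{0,1\}$ and is non-increasing in the other coordinates. The last condition is submodularity, and it can be checked on unit squares.

For $n\ge1$ we use the standard expansion
$$\rho^{[n]}(y)=\min_x\big(n\rho(x)+|(y-nx)^+|\big).$$
It is a rank function on $\mathbb Z^m$, because the minimized expression is submodular in $(x,y)$ and partial minimization preserves submodularity.

Suppose $y/n$ lies in the box. Moving $x_i$ towards the interval $[\lfloor y_i/n\rfloor,\lceil y_i/n\rceil]$ does not increase the expression, so the minimum is attained at a coordinatewise rounding of $y/n$. Consequently, for constants $\theta,\theta'$,
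$$\rho(x)=\min(|x|+\theta,\theta')\text{ at all roundings }x\text{ of }y/n\ \Longrightarrow\ \rho^{[n]}(y)=\min(|y|+n\theta,n\theta'). \tag{4}$$

### C. One Matroid at Many Scales

A *site* in a set $W$ is a tuple $\tau=(K,B_1,\dots,B_m)$ of disjoint subsets, where the $B_i$ are linearly ordered and have a common size $\lambda\ge1$. Let $B_i^u$ consist of the first $u$ elements of $B_i$, and let $B_I=\bigcup_{i\in I}B_i$. A polymatroid $f$ on $W$ induces the polymatroid $f_\tau(I)=f(B_I|K)/\lambda$ on $[m]$.

**Proposition 1.** *Let $\mathcal M$ be a matroid on $[m]$ with rank function $r$, of rank $q=m/2\ge2$, without loops or coloops. Let $t\ge1$ be an integer. There are a matroid on a set $W$ and a family $\mathcal S$ of sites in $W$, with $|W||\mathcal S|\le2^{O(m^5t\log(mt))}$, that have the following properties.*

*(a) Let $F$ be a hyperplane of $\mathcal M$, and let $i,j\notin F$ be distinct. At every site, for $0\le u,v\le\lambda$, the set $KB_FB_i^uB_j^v$ is spanning if and only if $u+v\ge\lambda$.*

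*(b) Let $f$ be any polymatroid on $W$ that is at most $t$ on singletons. Then some convex combination $g$ of the $f_\tau$, $\tau\in\mathcal S$, satisfies $I_g(A:B|C)\le1/10$ for all disjoint $A,B,C$ with $I_r(A:B|C)=0$.*

The proof substitutes a pattern into itself and then selects a scale by the pigeonhole principle. Substitution was used in a different way in [BKL11] to amplify gaps in index coding.

*Proof.* Put
$$L=10m^3t,\qquad D=mL,\qquad Q=3D,\qquad M=Q^2+2D+L.$$

*Step 1: one copy of $\mathcal M$.* View $r$ as a rank function on $\{0,1\}^m$, and define
$$\gamma(y)=\min\big(|y|,\ r^{[L]}(y),\ qL\big),\qquad r^{[L]}(y)=\min_{I\subseteq[m]}\big(Lr(I)+|(y-L\mathbf 1_I)^+|\big).$$
Two applications of (1), on unit squares, show that $\gamma$ is a rank function on $\mathbb Z^m$. We need three facts.

(G1) If $|y_i|\ge D$ for some $i$, then $\gamma(y)=\min(|y|,qL)$.

Indeed, $|I|-r(I)\le q$ gives $r^{[L]}(y)\ge|y^+|-qL$. So $r^{[L]}(y)<\min(|y|,qL)$ forces $|y^+|<D$ and $|y^+|-|y|<D$.

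(G2) If $F$ is a hyperplane and $\xi\ge0$, then $\gamma(L\mathbf 1_F+\xi)=\min\big((q-1)L+|\xi|,\,qL\big)$.

Indeed, a set $I\subseteq F$ contributes at least $(q-1)L+|\xi|$ to the minimum, with equality for $I=F$. Any other $I$ contributes at least $L(r(I)+|F\setminus I|)\ge qL$. Also $|F|\ge q-1$.

(G3) Let $Ji$ and $Jj$ be distinct bases. If $y\ge L$ on $J$ and $y\le0$ outside $Jij$, then $\gamma(y)=\min(|y|,qL)$.

Indeed, a set $I$ containing $i$ or $j$ contributes at least $L(r(I)+|J\setminus I|)\ge qL$. Any other $I$ contributes at least $|y|$, since $r(I)\ge|I\cap J|$.

*Step 2: one level.* For $0\le\mu,\nu<Q$, put $u=D+\mu Q+\nu$ and $v=D+\nu Q+\mu$. Call the point
$$z=(u,\ M-L-u,\ v,\ M-L-v,\ \dots,\ v,\ M-L-v)\in\mathbb Z^m$$
a *center*. There are $Q^2$ centers, and each has $|z|=q(M-L)$. Two centers differ in every coordinate, and they differ by at least $Q-1\ge2D$ in some coordinate. So the boxes $z+[-D,D]^m$ have disjoint interiors. They all lie in $[0,M]^m$.

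On $[0,M]^m$, let $\rho_1(x)=|z|+\gamma(x-z)$ in the box of each center $z$, and let $\rho_1(x)=\min(|x|,qM)$ elsewhere. By (G1) the two formulas agree on the boundaries of the boxes. Hence $\rho_1$ is a rank function, and it equals $\min(|x|,qM)$ on the boundary of $[0,M]^m$.

Call $x$ *regular* if
$$\rho_1(x+\xi)=qM-q+\min(|\xi|,q)\quad\text{for all }\xi\in\{0,1\}^m.$$

*Step 3: all levels.* We define rank functions $\rho_\ell$ on $[0,M^\ell]^m$ that equal $\min(|y|,qM^\ell)$ on the boundary. For $\ell\ge2$, put $n=M^{\ell-1}$ and start from $\rho_1^{[n]}$, which has these boundary values by (4). For each regular $x$, replace its values on the cell $nx+[0,n]^m$ by
$$\rho_\ell(nx+y)=n(qM-q)+\rho_{\ell-1}(y).$$
By (4), nothing changes on the boundary of the cell. Every unit square lies in one cell, so $\rho_\ell$ is a rank function.

Let $\rho=\rho_Q$. Let $W$ consist of $m$ disjoint chains of length $M^Q$, and let $W_x$ contain the first $x_i$ elements of chain $i$, for each $i$. By partial minimization, $S\mapsto\min_x(\rho(x)+|S\setminus W_x|)$ is the rank function of a matroid on $W$. In this matroid $W_x$ has rank $\rho(x)$, and $W$ has rank $qM^Q$.

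Call $[0,M^Q]^m$ the *cube of level* $Q$. Suppose $w+[0,M^\ell]^m$ is a cube of level $\ell\ge1$, and put $n=M^{\ell-1}$. For each regular $x$, we call $w+nx+[0,n]^m$ a cube of level $\ell-1$. By induction,
$$\rho(w+y)=qM^Q-qM^\ell+\rho_\ell(y)\qquad\text{for }y\in[0,M^\ell]^m.$$
For each center $z$, this cube gives a site: $K=W_{w+nz}$, and $B_i$ consists of the next $\lambda=nL$ elements of chain $i$. Let $\mathcal S$ be the family of all these sites. Then $|W|=mM^Q$ and $|\mathcal S|\le M^{mQ}$, which gives the size bound.

To prove (a), consider $y=nz+\lambda\mathbf 1_F+ue_i+ve_j$. Since $m>2$, this point is not interior to any cell, so $\rho_\ell(y)=\rho_1^{[n]}(y)$. By (G2) and (4), this value is $qM^\ell-(\lambda-u-v)^+$, as required.

*Step 4: choosing a cube.* Let $f$ be as in (b). Give a cube with lowest corner $w$ and side $n$ the *potential*
$$\frac1n\sum_{i=1}^m\big[f(W_{w+ne_i})-f(W_w)-f(W_{w+n\mathbf 1})+f(W_{w+n\mathbf 1-ne_i})\big]\in[0,mt].$$
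Let $\Phi_\ell$ be the least potential of a cube of level $\ell$. For some $\ell\in\{1,\dots,Q\}$ we have $\Phi_\ell-\Phi_{\ell-1}\le mt/Q$. Fix a cube of this level with potential $\Phi_\ell$ and corner $w$, and let $g$ be the average of $f_\tau$ over its $Q^2$ sites.

Put $n=M^{\ell-1}$ and $\psi(x)=f(W_{w+nx})/n$. Each $\partial_i\psi$ lies in $[0,t]$ and is non-increasing in the other coordinates. Writing $\mathbb E_z$ for the average over the centers, we have
$$Lg(I)=\mathbb E_z\big[\psi(z+L\mathbf 1_I)-\psi(z)\big].$$

For $0\le p<M$, let $\alpha_i(p)=\partial_i\psi(pe_i)$ and $\omega_i(p)=\partial_i\psi(M\mathbf 1-(M-p)e_i)$. These are the largest and the smallest values of $\partial_i\psi(x)$ with $x_i=p$. They satisfy $\sum_{i,p}(\alpha_i(p)-\omega_i(p))=M\Phi_\ell$. Define
$$\delta(x)=\sum_i\Big(\big[\alpha_i(x_i)-\partial_i\psi(x)\big]+\big[\partial_i\psi(x+\mathbf 1-e_i)-\omega_i(x_i)\big]\Big).$$
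Every square bracket is non-negative. If $x$ is regular, then $\sum_i(\alpha_i(x_i)-\omega_i(x_i))-\delta(x)$ is the potential of a cube of level $\ell-1$, so it is at least $\Phi_{\ell-1}$.

Call $y$ *good* if $z+y$ is regular for every center $z$. Sum the last inequality over the points $x=z+y$. The centers differ in every coordinate, so no pair $(i,p)$ is used twice. Hence, for good $y$,
$$\mathbb E_z\,\delta(z+y)\le\frac M{Q^2}\Phi_\ell-\Phi_{\ell-1}\le\frac{3D}{Q^2}mt+\frac{mt}Q\le\frac tL. \tag{5}$$

*Step 5: the independence relations.* Put $\varepsilon=qt/L$. We prove three claims, where closure is taken in $\mathcal M$.

**(i)** *If $i$ is not in the closure of $C$, then $I_g(i:C)\le\varepsilon$.*

Take a hyperplane $F\supseteq C$ that avoids $i$. Since $i$ is not a coloop, there is another element $j\notin F$. For $0\le p\le L-q$, the point
$$y^p=L\mathbf 1_F+pe_i+(L-q-p)e_j$$
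is good by (G2). Now
$$L\,I_g(i:F)=\sum_{p=0}^{L-1}\mathbb E_z\big[\partial_i\psi(z+pe_i)-\partial_i\psi(z+L\mathbf 1_F+pe_i)\big].$$
For $p\le L-q$, the bracket is at most $\alpha_i(z_i+p)-\partial_i\psi(z+y^p)\le\delta(z+y^p)$. Each of the other $q-1$ brackets is at most $t$. By (5), the sum is at most $qt$.

**(ii)** *If $C$ is spanning and $i\notin C$, then $I_g(i:[m]\setminus i\,|\,C)\le\varepsilon$.*

We may shrink $C$ to a basis. Since $i$ is not a loop, we can write $C=Jj$ so that $Ji$ is also a basis. Let $O=[m]\setminus Jij$, which has $q-1$ elements. For $0\le p<L$, the point
$$y^p=L\mathbf 1_J+pe_i+(L-1-p)e_j-\mathbf 1_O$$
has $|y^p|=qL-q$, so it is good by (G3). Also $y^p+\mathbf 1-e_i\le L\mathbf 1_C+\mathbf 1_J+pe_i$, with equality in coordinate $i$. Adding $\mathbf 1_J$ to an argument increases $\psi$ by an amount in $[0,(q-1)t]$. Therefore
$$L\,g(i|C)\le(q-1)t+\sum_{p=0}^{L-1}\mathbb E_z\,\partial_i\psi(z+y^p+\mathbf 1-e_i).$$
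On the other hand, $L\,g(i\,|\,[m]\setminus i)\ge\sum_p\mathbb E_z\,\omega_i(z_i+p)$. By (5), the difference is at most $qt$.

**(iii)** *If $i\notin C$ is in the closure of $C$, then $I_g(i:[m]\setminus i\,|\,C)\le(q+1)\varepsilon$.*

Take a minimal set $U$ such that $CU$ is spanning. Then $|U|\le q$ and $i\notin U$. No element of $U$ is in the closure of $Ci$ together with the other elements of $U$. The chain rule and (i) give $I_g(i:U|C)\le q\varepsilon$. Now add (ii) for $CU$.

Finally, suppose $I_r(A:B|C)=0$. Expand $I_g(A:B|C)$ by the chain rule into at most $m$ terms $I_g(i:B|\tilde C)$ with $I_r(i:B|\tilde C)=0$. In each term, either $i$ is outside the closure of $B\tilde C$, or it is in the closure of $\tilde C$. So (i) or (iii) applies, and
$$I_g(A:B|C)\le m(q+1)\varepsilon\le m^3t/L=1/10.\qquad∎$$

## V. Main Result

**Theorem 3 (Main Result).** *For every integer $t\ge1$ there is a matroid port $\Gamma$ with $2^{O(t^6\log(2t))}$ participants, and a program $P$ for $\Gamma$ whose only copy step copies a tuple of shares over an unauthorized set, such that*
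$$val(P)\le2\qquad\text{and}\qquad val(P+sym)>t.$$
*Moreover, every program for $\Gamma$ with $k$ copy steps and no symmetry constraints has value at most $3^{k2^k}$.*

*Proof.* Put $N=9t$, and apply Proposition 1 to $\mathcal M_N$ and $t$. Take one disjoint copy $W^\tau$ of $W$ for each site $\tau\in\mathcal S$, and let $V$ be their union. Call a set authorized if it contains a spanning subset of some $W^\tau$.

This access structure $\Gamma$ is a matroid port: extend each copy freely by $s$, and take the parallel connection at $s$ [O92]. Hence $\kappa=1$, and both upper bounds follow from Theorem 1. Since $m=4N+4=O(t)$, the number of participants is as claimed.

We now define the copy step. For each site $\tau=(K,B_1,\dots,B_m)$, take its sets inside its own copy $W^\tau$. Put $KB_aB_b$ into the base $X$, and put $B_c$ into the copied set $Z$. Since $ab$ is a hyperplane, property (a) with $u=v=0$ shows that $X$ is unauthorized.

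Suppose that $f$ is a solution of $P+sym$ of cost at most $t$. Fix a site $\tau$ and work inside $W^\tau$. Fix also $1\le k\le N$, and choose $i\in c$ and $j\in d_k$. We use a staircase argument, as in bipartite secret sharing [CMP24].

For $u+v=\lambda-1$, let $S=KB_aB_bB_i^uB_j^v$, and let $x$ and $y$ be the next elements of $B_i$ and $B_j$. By (a), the sets $Sx$ and $Sy$ are authorized, while $XS$ is not. The independence in (2) gives
$$f(s|SB_c')\ge f(s|XSZ')=f(s|XS)=1.$$
Given $SB_c'$, each of $x$ and $y$ determines $s$. Therefore $I_f(x:y|SB_c')\ge1$. These are $\lambda$ different terms of the double chain rule expansion of $I_f(B_i:B_j|KB_aB_bB_c')$. Hence
$$I_f(B_c:B_{d_k}\,|\,KB_aB_bB_c')\ge\lambda.$$

Apply Lemma 1 to the polymatroid $f(\cdot|K)/\lambda$ and the sets $B_a,B_b,B_c,B_c',B_{d_1},\dots,B_{d_N}$. Its hypothesis follows from (2), because $KB_aB_b\subseteq X$. Also $f(B_c'|K)=f(B_c|K)\le2t\lambda$. Writing $f^\tau$ for the restriction of $f$ to $W^\tau$, viewed as a polymatroid on $W$, we obtain
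$$N\le4t+\Sigma\big((f^\tau)_\tau\big). \tag{6}$$

So far, each copy of $W$ is constrained at one site only. Now we use the symmetries. Every permutation of the copies is an automorphism of $\Gamma$, so all the $f^\tau$ are equal to one polymatroid $f^\circ$ on $W$. Thus (6) holds for $f^\circ$ at every site.

Since $\Sigma$ is linear, $N\le4t+\Sigma(g)$ for the convex combination $g$ that property (b) provides for $f^\circ$. All $5N$ terms of $\Sigma$ vanish for $r$ by Lemma 2, so $\Sigma(g)\le N/2$. This gives $N\le8t$, which contradicts $N=9t$. ∎

**Remark 1.** The proof needs only the cyclic group that rotates the copies. The order of the group $G$ must grow, however. For one step, the program $P'$ has at most $|G|$ steps, so Theorem 1 bounds $val(P+sym)/\kappa$ in terms of $|G|$.

**Remark 2.** The tuple copied in Theorem 3 grows with $t$. We do not know whether the gain remains unbounded when only one share is copied. We also do not know how fast it can grow with the number $n$ of participants; our construction gives $(\log n)^{1/6-o(1)}$.
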